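# A counting proof that junction tree expanders generate every junction tree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the characterization theorem for junction tree expanders. The theorem says that the trees obtained from the one-vertex junction tree by repeated expansion are exactly the junction trees of decomposable graphs on {1, …, p}, for p = 1, 2, …. The proof uses a known count: every vertex lies in one more clique than separators. An expansion and its inverse both visibly preserve this count, so it only remains to check one strict inclusion at each end of an edge. This replaces the analysis of paths through the modified tree and the appeal to a theorem on reconnecting junction trees. The proof also shows that every junction tree can be reached without the branch of the algorithm that handles an empty subtree.

## 1 Introduction

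Decomposable graphs are widely used to describe conditional independence, and sampling algorithms for them often work on junction trees. Green and Thomas [2013] construct a Markov chain on the junction trees with a fixed vertex set. The manuscript [S] instead adds one vertex at a time, using a family of algorithms called junction tree expanders, and takes a random expander as the proposal in a sequential Monte Carlo method. The method relies on a characterization: every output of an expander is a junction tree [S, Theorem 2], and every junction tree can be reached [S, Theorem 3].

The proof in [S] treats each direction by writing out a path through the modified part of the tree and comparing the intersections along it before and after the modification. The forward direction also uses a reconnection result of Thomas and Green [2009]. The backward direction sorts the neighbors of the affected nodes into several classes and has a separate construction for an isolated vertex. Olsson et al. [2022, Theorems 1–3] state the same characterization and develop the backward construction into an algorithm, the junction tree collapser.

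A different description of junction trees is used in constraint-based structure learning. Corander et al. [2013] call a spanning tree of the clique graph *balanced* if every vertex occurs in one more clique than edge labels. For a decomposable graph, they show that balance characterizes the spanning trees of maximum weight, which are its junction trees [Shibata, 1988]. It is also standard that a node contained in a neighbor can be merged into that neighbor, the node cancelling against an equal separator; see for instance Elmasri [2022, Section 2 and Proposition 5.1].

Here we prove both directions of the characterization by using balance as an invariant. Each edge carries its label with it when it is moved, and the count shows afterwards that the labels are the true separators. Neither the count nor the backward construction is new: the latter is that of [S] and of the collapser. The contribution is the shorter verification.

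Section 2 fixes notation and states the counting criterion. Section 3 describes the expanders and states the characterization. Section 4 gives its consequence for random expanders, and Section 5 compares the proofs. The theorems are proved in Appendix A and the criterion in Appendix B.

## 2 Preliminaries

### Graph theory and notation

All graphs are finite, simple and undirected. We speak of the *vertices* of an underlying graph and of the *nodes* of a tree. A *subtree* is a connected subgraph of a tree. A set of pairwise adjacent vertices is *complete*, and a maximal complete set is a *clique*. We write ⊊ for proper inclusion.

**Definition 1 (Junction tree).** Let W be a finite nonempty set. A *junction tree on W* is a tree T whose nodes are the cliques of a graph with vertex set W, such that the intersection of any two nodes is contained in every node on the path between them. The *separator* of an edge AB is A ∩ B, and may be empty.

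The graph is determined by T, since two distinct vertices are adjacent exactly when they share a node. It is denoted by g(T). The set of junction trees on {1, …, i} is denoted by 𝒯ᵢ. In particular, 𝒯₁ consists of the tree with the single node {1}.

The next result is needed only to translate statements about trees into statements about decomposable graphs.

**Theorem 1** (Cowell et al. [2003, Theorem 4.6]). *The decomposable graphs are exactly the graphs that have a junction tree.*

**Definition 2 (Labelled tree).** A *labelled tree on W* is a tree in which every node and every edge carries a subset of W, called its label.

We name nodes by their labels. In a labelled tree, however, two nodes may have equal labels, and an edge label need not be the intersection of its endpoints.

The following lemma is the balancing condition in a form that does not assume that the nodes are cliques or that the edge labels are separators. It is proved in Appendix B.

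**Lemma 1 (Counting criterion).** *A labelled tree on a finite nonempty set W is a junction tree on W, with each edge labelled by its separator, if and only if the following two conditions hold.*

- **(P)** *The label of every edge is a proper subset of each of its two endpoints.*
- **(B)** *For every x ∈ W, the number of nodes containing x exceeds the number of edge labels containing x by exactly one.*

From now on, the edges of a junction tree are labelled by their separators.

## 3 Expanding a junction tree

We first recall the algorithm of [S, Section 3], with its edge operations grouped together. A *junction tree expander* is any rule for making the choices below.

### Junction tree expander steps

The input is T ∈ 𝒯ᵢ, the new vertex is v = i + 1, and the output is denoted by T⁺.

1. Choose a possibly empty subtree T′ of T, with nodes C₁, …, C_γ.

2. If γ = 0, add the node {v}, delete all edges with empty separator, and join the resulting forest into a tree in any way.

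3. If γ > 0, do the following.

   (a) For each j, let Sⱼ be the union of the sets Cⱼ ∩ Cₖ over k ≠ j, so that S₁ = ∅ if γ = 1. Choose Mⱼ ⊆ Cⱼ ∖ Sⱼ, which must be nonempty if Sⱼ = Cⱼ ∩ Cₖ for some k ≠ j. Put Dⱼ = Sⱼ ∪ Mⱼ and Kⱼ = Dⱼ ∪ {v}.

   (b) Add the nodes Kⱼ, and replace each edge CⱼCₖ of T′ by KⱼKₖ.

   (c) For each j with Dⱼ = Cⱼ, transfer all remaining edges at Cⱼ to Kⱼ and delete Cⱼ.

   (d) For each j with Dⱼ ≠ Cⱼ, select any set of remaining edges at Cⱼ whose separators lie in Dⱼ. Transfer these to Kⱼ and add the edge CⱼKⱼ.

Step 3(a) says precisely that Dⱼ is a subset of Cⱼ that properly contains Cⱼ ∩ Cₖ for every k ≠ j. This intersection lies in the first separator on the path from Cⱼ to Cₖ in T′. Hence the permitted sets are exactly the Dⱼ ⊆ Cⱼ such that

$$C_j\cap C_k\subsetneq D_j\quad\text{for every neighbor } C_k \text{ of } C_j \text{ in } T'. \tag{1}$$

Steps 3(b)–(d) can be carried out as two operations on labelled trees. An edge keeps its label when one of its ends is moved.

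- **Split.** For each j with Dⱼ ≠ Cⱼ, create a node Dⱼ and join it to Cⱼ by an edge labelled Dⱼ. Move from Cⱼ to Dⱼ the ends of the edges of T′ and of the edges selected in 3(d). If Dⱼ = Cⱼ, the node Cⱼ itself serves as Dⱼ.
- **Insert.** Add v to the γ nodes Dⱼ and to the labels of the γ − 1 edges that came from T′.

The resulting nodes and edges are those of T⁺. Each split adds a node and an edge with the same label, and this is why (B) is preserved.

**Example 1.** Write 234 for {2, 3, 4}, and so on. Let T be the path 12 – 234 – 35 and let v = 6. Take C₁ = D₁ = 12, C₂ = 234 and D₂ = 23, and select the edge to 35.

Split produces a star with center 23 and leaves 12, 234 and 35, whose edges are labelled 2, 23 and 3. Insert changes the center to 236, the first leaf to 126 and the first edge label to 26. To return to T, erase 6 and contract the edge labelled 23.

The first half of the characterization says that an expander produces only junction trees.

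**Theorem 2.** *Let i ≥ 1 and T ∈ 𝒯ᵢ. Every output T⁺ of a junction tree expander with input T belongs to 𝒯ᵢ₊₁, and the subgraph of g(T⁺) induced by {1, …, i} is g(T).*

The second half, which is the main result, says that no junction tree is missed.

**Theorem 3.** *Let i ≥ 1. Every T⁺ ∈ 𝒯ᵢ₊₁ is the output of a junction tree expander for some input T ∈ 𝒯ᵢ and some choices with γ > 0. If {i + 1} is a node of T⁺, the same T also yields T⁺ through step 2.*

*Consequently, for every p ≥ 1, every tree in 𝒯ₚ can be constructed from the tree in 𝒯₁ by p − 1 expansions. Every decomposable graph on {1, …, p} is the graph of a tree constructed in this way.*

Both proofs are given in Appendix A.

## 4 Stochastic junction tree expansion

A stochastic expander makes the choices of Section 3 at random. The two theorems determine which trees it can produce.

**Corollary 1.** *Suppose that, for every input, a stochastic expander gives positive probability to each permitted set of choices with γ > 0. Started from the tree in 𝒯₁, its distribution after p − 1 steps has support exactly 𝒯ₚ.*

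*Proof.* By Theorem 2, the support is contained in 𝒯ₚ. By Theorem 3, every tree in 𝒯ₚ is reached by a finite sequence of transitions of positive probability. ∎

The sampler of [S, Algorithms 1 and 2] takes a nonempty subtree with probability β. It grows the subtree from a uniformly chosen node, crossing each edge it meets with probability α. Its distributions in steps 3(a) and 3(d) give positive probability to every permitted choice. The corollary therefore applies to it whenever 0 < α < 1 and 0 < β ≤ 1.

## 5 Discussion and scope for the future

Condition (B) does not depend on where the edges are attached, and condition (P) concerns one end of one edge at a time. As a result, the following parts of the proof in [S, Appendix A] are no longer needed:

- the description of paths through the modified tree and the computation of their intersections, in both directions;
- the two appeals to the reconnection result of Thomas and Green;
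- the classification of the neighbors of the old cliques;
- the separate construction of a predecessor when the new vertex is isolated.

Paths now occur only in the restatement (1) and in the elementary proof of Lemma 1, each time within one fixed tree. The argument also covers two points that [S] leaves implicit: the nodes of the predecessor are exactly the cliques of its graph, and the recovered choices obey the restriction in step 3(a). This detailed comparison is with [S]. From Olsson et al. [2022] we have used only the statements and algorithm descriptions.

We have not treated transition probabilities or the enumeration of predecessors. Since Lemma 1 does not refer to the expander, it may also shorten correctness proofs for other moves on junction trees.

## Appendix

### A

**Proof of Theorem 2.** The input satisfies (P) and (B) by Lemma 1. We verify them for T⁺.

Suppose that γ = 0, and give the new edges the label ∅. Only edges with empty labels have been removed or added, and v occurs on one node and no edge, so (B) holds. All nodes are nonempty, so (P) holds.

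Suppose that γ > 0. A split replaces a node by two adjacent nodes and divides its edges between them, so T⁺ is a tree. Each split adds one node and one edge with the same label, and Insert puts v on γ nodes and γ − 1 edges. Hence (B) holds. For (P), there are three kinds of edges.

- An edge from T′ has label (Cⱼ ∩ Cₖ) ∪ {v}, which is a proper subset of Kⱼ and of Kₖ by (1).
- An edge created by a split has label Dⱼ, which is a proper subset of Cⱼ and of Kⱼ.
- Any other edge keeps its label and its endpoints, except that an endpoint Cⱼ may have become Kⱼ. In that case its label lies in Dⱼ ⊊ Kⱼ.

In both cases Lemma 1 gives T⁺ ∈ 𝒯ᵢ₊₁.

Finally, every node of T lies in a node of T⁺, and every node of T⁺ with v removed lies in a node of T. Thus the two graphs agree on {1, …, i}. ∎

**Proof of Theorem 3.** Put v = i + 1. The nodes K₁, …, K_γ of T⁺ that contain v span a nonempty subtree U. Put Dⱼ = Kⱼ ∖ {v}.

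*Construction of T.* If some edge at Kⱼ has label Dⱼ, mark one such edge and call its other endpoint Cⱼ. Then v ∉ Cⱼ because Kⱼ ∩ Cⱼ = Dⱼ, and Dⱼ ⊊ Cⱼ by (P). If there is no such edge, put Cⱼ = Dⱼ. A node outside a subtree has at most one neighbor in that subtree, so no two marked edges share an endpoint.

Erase v from all labels, and contract each marked edge to a single node labelled Cⱼ. The result is a labelled tree T on {1, …, i}.

*T is a junction tree.* Each contraction removes one node and one edge, both labelled Dⱼ, so (B) holds.

For (P), only the ends of edges that were at some Kⱼ need checking, since at any other end neither label has changed. Let such an edge have had label L ⊊ Kⱼ. It now ends at Cⱼ, and its label satisfies

$$L\setminus\{v\}\subseteq D_j\subseteq C_j .$$

If an edge at Kⱼ was marked, the second inclusion is proper. If not, then L is neither Dⱼ nor Kⱼ, so the first inclusion is proper. By Lemma 1, T ∈ 𝒯ᵢ and its edge labels are its separators.

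*T expands to T⁺.* The edges of U have become the edges of a subtree T′ of T with nodes C₁, …, C_γ. In T⁺, the label of an edge of U at Kⱼ contains v and is a proper subset of Kⱼ. Removing v from both sets gives (1), so the sets Dⱼ are permitted.

Every other unmarked edge that was at Kⱼ has a label not containing v, and hence contained in Dⱼ. When Dⱼ ≠ Cⱼ, we may therefore select exactly these edges in step 3(d). Since Dⱼ ≠ Cⱼ exactly when an edge at Kⱼ was marked, Split undoes the contractions. Insert then restores v, and the output is T⁺.

If {v} is a node of T⁺, all edges at it have empty labels. So T and T⁺ have the same nodes apart from {v}, and the same edges with nonempty labels. The forest formed from T in step 2 is then a spanning subforest of T⁺, and can be joined into T⁺.

The statement about 𝒯ₚ follows by induction on p, and the statement about graphs follows from Theorem 1. ∎

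### B

The last step of the following proof is the classical argument for the Helly property of subtrees; see Golumbic [1980] for that property. We include it for completeness.

**Proof of Lemma 1.** For x ∈ W, let T(x) consist of the nodes and edges whose labels contain x. On either side of the equivalence, each edge label lies in both endpoints, so T(x) is a subforest. The number of components of a forest is its number of nodes minus its number of edges. Hence (B) says that every T(x) is a nonempty subtree.

In a junction tree, every vertex lies in a clique and T(x) is connected by Definition 1, which gives (B). No clique contains another, which gives (P).

Conversely, assume (P) and (B), and let A and B be distinct nodes. If x ∈ A ∩ B, then T(x) contains the path from A to B. Thus A ∩ B lies in every node and every edge label on that path. This gives the path condition of Definition 1, and shows that every edge label equals the intersection of its endpoints. Applying (P) to the first edge of the path gives A ∩ B ⊊ A, so no node is contained in another.

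Let G be the graph on W in which two distinct vertices are adjacent when they share a node. The nodes are complete sets of G, and none contains another. To see that they are exactly the cliques of G, it therefore suffices to show that every nonempty complete set Q lies in a node.

Root the tree, and let r(x) be the node of T(x) nearest to the root. Choose x ∈ Q with r(x) farthest from the root. For any y ∈ Q, the subtrees T(x) and T(y) share a node. The path from this node to the root passes through r(x) and r(y), and reaches r(x) no later than r(y). Its part up to r(y) lies in T(y), so y ∈ r(x). Hence Q ⊆ r(x). ∎

## References

[S] Manuscript on junction tree expanders and sequential Monte Carlo for decomposable Gaussian graphical models. The copy used has no title or author information. It appears to be an early version of the work in Olsson et al. [2022].

J. Corander, T. Janhunen, J. Rintanen, H. Nyman and J. Pensar. Learning chordal Markov networks by constraint satisfaction. *Advances in Neural Information Processing Systems* 26, 2013. arXiv:1310.0927.

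R. G. Cowell, A. P. Dawid, S. L. Lauritzen and D. J. Spiegelhalter. *Probabilistic Networks and Expert Systems*. Springer, 2003.

M. Elmasri. Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008, 2022.

M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

P. J. Green and A. Thomas. Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika* 100, 2013. arXiv:1104.4079.

J. Olsson, T. Pavlenko and F. L. Rios. Sequential sampling of junction trees for decomposable graphs. *Statistics and Computing* 32, 2022. Theorem numbers refer to arXiv:1806.00584.

Y. Shibata. On the tree representation of chordal graphs. *Journal of Graph Theory* 12:421–428, 1988.

A. Thomas and P. J. Green. Enumerating the junction trees of a decomposable graph. *Journal of Computational and Graphical Statistics* 18, 2009.
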